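# Reasoning with Stored Facts: Every Hop Costs One Pass over the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped transformers memorize like small models but often reason like much larger ones. A common explanation is that a looped model can consult the same stored facts at every hop, while a non-looped model needs a fresh copy for each hop. We prove this for exact computation over the reals.

Consider a block with $n$ feed-forward value weights, embedding dimension $d$ and a sigmoid-based activation such as tanh, SiLU or SwiGLU, looped $T$ times. For almost all weights, any model that computes the same function while holding $w$ numbers at a time must store at least $n$ numbers and perform at least
$$n+(T-1)(n-w-d^2-1)$$
reads. The competing model may have any depth, may use a very general class of piecewise analytic operations, and may encode the weights in any way. The bound is tight up to $(d+1)^2$ reads per loop.

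When $w+d^2=o(n)$, unrolling is therefore optimal: a non-looped model needs $(1-o(1))T$ copies of the facts. More generally, memorization is limited by parameters, and multi-hop reasoning by parameters times loops. We also obtain lower bounds on chain-of-thought length and on operation count. The proof is a round elimination argument in which algebraic independence takes the place of entropy.

## 1 Introduction

Saunshi et al. (2025) compared an $L$-layer block looped $T$ times, written $(L\otimes T)$, with an iso-param model $(L\otimes 1)$ and an iso-FLOP model $(LT\otimes 1)$. Looping closed much more of the gap between these baselines on reasoning tasks than on memorization tasks. Their theorems show that loops can simulate depth and chain of thought (CoT). They leave open whether the saving in parameters requires loops at all. A deeper and thinner non-looped model with the same budget might do equally well.

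Experiments suggest that it would not. Wang et al. (2024) and Biran et al. (2024) traced failures of two-hop reasoning to facts that sit in layers the computation has already passed. Johnston et al. (2025) found capacity curves consistent with every fact being stored twice.

Turning this picture into a lower bound is difficult because a fact need not sit anywhere. Weights can mix facts across layers or hold precomputed shortcuts, and activations need not represent intermediate answers. Moreover, once a model has read one copy's worth of weights, it may have seen every fact. Counting information then no longer explains why it must keep reading.

We overcome these difficulties for models that must reproduce a real-valued function exactly.

> *Claim 1: Storing facts takes parameters, and each hop through them takes one pass over that many parameters.*

A non-looped model passes over its weights once. This determines what looping saves.

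> *Claim 2: For almost every looped transformer, a non-looped model of any depth needs one copy of the facts per loop.*

A CoT step is also a single pass over the weights, so the same accounting applies.

> *Claim 3: A CoT model of comparable size needs $\Omega(T)$ steps to reproduce $T$ loops, however deep it is.*

All three claims concern models whose working memory is smaller than the collection of facts. Our contributions are as follows.

- In Section 3.2 we determine, up to $(d+1)^2$ per loop, the number of reads needed to evaluate a looped transformer. Nothing is assumed about how the competitor's weights are chosen.
- In Section 3.3 we deduce the tradeoff between parameters and loops. The case $T=2$ is an exact-arithmetic form of the hypothesis of Johnston et al.
- In Section 3.4 we bound the length of a CoT and, with no limit on memory, the number of operations.
- In Section 3.5 we show that a finite random test already exposes any model that is too small.

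## 2 Multi-hop reasoning with a looped memory

A feed-forward layer can be read as a key-value memory (Geva et al., 2021). Starting from an entity embedding $h_0\in\mathbb R^d$, a $T$-hop question asks for $h_T$, where
$$h_t=h_{t-1}+V\sigma(Uh_{t-1}+b_t),\qquad \sigma(p)=\frac1{1+e^{-p}}.$$
The rows of $U$ are keys, the columns of $V$ are the stored facts, and $b_t$ can specify the relation followed at hop $t$. The direct method reads $V$ once per hop. Three examples show why it is not obvious that this is necessary.

**Independent questions share a pass.** With enough memory for $T$ accumulators, a model answers $T$ separate one-hop questions while reading $V$ once. It evaluates just as many neurons as for one $T$-hop question.

**Linear memories have shortcuts.** If $\sigma$ is replaced by the identity, all $T$ hops collapse into one precomputed affine map.

**Facts can be stored in code.** Split the columns of $V$ into halves $V',V''$, and store the three blocks $V'$, $V''$ and $V'+V''$. Any two of them suffice for a lookup. For example,
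$$V'a'+V''a''=V'(a'-a'')+(V'+V'')a''.$$
Two loops read six blocks, which form three usable pairs. Thus one and a half copies of the facts, looped twice, perform three hops.

A lower bound must therefore use both the dependence between hops and the nonlinearity, and it must allow for coding.

## 3 Theoretical analysis of parameters and loops

### 3.1 Preliminaries and notation

We call the looped model the *target* and its competitor the *student*. The lower bound already holds for inputs of a single token. On such an input, an attention layer with its residual connection is the linear map $A=I+\sum_{\text{heads}}W_O^\top W_V$. This leads to the following definition.

**Definition 3.1 ($(L\otimes T)$ target).** Let $H\ge d$ and $k=LT$. On input $h_0=x\in\mathbb R^d$, the target computes, for $t=1,\dots,k$,
$$
\begin{aligned}
p_t&=U_th_{t-1}+b_t\in\mathbb R^H, & s_t&=\sigma(p_t),\\
a_{t,i}&=\alpha_{t,i}(h_{t-1})+\beta_{t,i}(h_{t-1})\,s_{t,i},\qquad & h_t&=A_th_{t-1}+c_t+V_ta_t .
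\end{aligned}
$$
Here $\alpha_{t,i}$ and $\beta_{t,i}$ are real polynomials with $\beta_{t,i}\neq0$. The value matrices $V_t\in\mathbb R^{d\times H}$ satisfy $V_{t+L}=V_t$. We write
$$\theta=(V_1,\dots,V_L)\in\mathbb R^n,\qquad n=LdH,\qquad f_\theta(x)=h_k .$$
All data other than $\theta$ form the *frame*. The frame is *generic* if every $A_t$ is invertible and
$$ZU_t\text{ is invertible for every $t$ and every }Z\in\mathbb Z^{d\times H}\text{ of rank }d.\tag{1}$$

This covers the looped transformer of Saunshi et al. in exact arithmetic, with sigmoid, tanh, SiLU, GLU or SwiGLU in place of ReLU. For instance, $\tanh p=2\sigma(2p)-1$ and $\mathrm{SiLU}(p)=p\,\sigma(p)$. Genericity excludes countably many proper algebraic sets, so it holds for almost all weights. We fix a generic frame throughout.

The student is much more general. Call a map *tame* if it is definable, with real constants, in the structure $\mathbb R_{\mathrm{an},\exp}$. This includes everything built from arithmetic, comparisons, $\exp$, $\log$, and analytic functions restricted to compact boxes. ReLU, softmax, layer normalization, argmax and top-$k$ routing are all tame. Some such condition is needed, since otherwise a single real number could hold the interleaved digits of all the weights.

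**Definition 3.2 (Machine).** A machine $M$ with $P$ *parameters*, *memory* $w\ge d$ and $R$ *reads* has a state $z\in\mathbb R^w$ and a store of real numbers. Initially $z=(x,0,\dots,0)$ and the store holds $\omega\in\mathbb R^P$. In step $r=1,\dots,R$, the machine:

1. reads one stored number $y$, at an address that is a tame function of $z$;
2. applies a tame map $\Phi_r$ to $(z,y)$, which gives the new state and a fixed number of values to append to the store.

The output $M(x;\omega)$ is the first $d$ coordinates of the final state. We say that $M$ *represents* $f_\theta$ if, for some $\omega$, the equality $M(x;\omega)=f_\theta(x)$ holds on some nonempty open set of inputs.

The maps $\Phi_r$ can be arbitrarily complicated and can depend on the frame. They cannot depend on $\theta$. The parameters $\omega$ can depend on $\theta$ in any way.

### 3.2 Every loop requires a pass over the facts

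**Theorem 3.1.** If a machine represents $f_\theta$ for a set of $\theta$ of positive measure, then
$$P\ge n\qquad\text{and}\qquad R\ \ge\ n+(T-1)(n-w-d^2-1).$$
Conversely, for each $2d\le w\le n+2d$, some machine with $P=n$ and
$$R=n+(T-1)(n-w+2d)$$
computes $f_\theta(x)$ for all $\theta$ and $x$.

The upper bound keeps as many weights as possible in memory and rereads the others in every loop. The theorem says that no algorithm improves on this by more than $(d+1)^2$ reads per loop, regardless of how much it precomputes.

The complete proof is in Appendix A. It has three ideas.

- **(An invisible direction)** Cut the student's computation into segments of slightly fewer than $n$ reads. Each segment sees fewer than $n$ numbers, so there is a direction $D$ in which $\theta$ can move without changing any of them to first order.
- **(A measure of progress)** Collect everything the student has computed into a field $K$ of functions of $(x,\theta)$, closed under differentiation in $\theta$. We put *all* analytic functions of $\theta$ alone into $K$ from the start, which accounts for every encoding. We then track which of the target's activations are still algebraically independent over $K$.
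- **(One loop per segment)** Moving along $D$ changes the target's hidden state within one loop. Once the hidden state has changed, no nontrivial rational combination of the later activations is constant along $D$, apart from at most $d-1$ degrees of freedom in the next layer. Everything the segment computes is constant along $D$. Hence the remaining activations stay independent over the enlarged field.

### 3.3 Unrolling is optimal

Consider a student transformer with embedding dimension $d'$ and head dimension at most $d'$. It embeds $x$ into a sequence of $N$ tokens, which may include dummy tokens. It then applies its block $T'$ times and uses an affine readout. Its depth, hidden width and number of heads are unrestricted, and its activation may be any tame function. Let $P'$ count its trainable weights. Weights fixed independently of $\theta$ are free.

**Corollary 3.2.** Put $\delta=5Nd'+d^2+d+1$. If such a student represents $f_\theta$ for a set of $\theta$ of positive measure, then
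$$P'\ge n\qquad\text{and}\qquad P'T'\ \ge\ n+(T-1)(n-\delta).$$

For a given activation there are countably many transformer shapes. Taking all student weights to be trainable, almost every looped transformer therefore obeys these bounds against all shapes at once.

If $LH\gg d$ and $Nd'\ll n$, a non-looped student needs $(1-o(1))Tn$ weights. Unrolling the target achieves this with $Tn$ trainable weights. The value matrices form a constant fraction of a standard block, so the saving is also $\Theta(T)$ when every weight is counted.

The bound is informative at practical sizes. Take the $(4\otimes6)$ shape of Saunshi et al., with $d=2048$ and $H=5120$. A non-looped student with $d'=2048$ and $64$ tokens needs more than $5.4n$ weights, against $6n$ for unrolling.

To describe the whole tradeoff, call a machine a *$T'$-loop machine* if it reads its parameters in order, $T'$ times over. Let $P^*(T')$ be the fewest parameters with which such a machine, with memory $w\ge2d$, represents every $f_\theta$.

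**Corollary 3.3.** We have
$$\max\Big\{n,\ \frac{T}{T'}(n-w-d^2-1)\Big\}\ \le\ P^*(T')\ \le\ n\Big\lceil \frac T{T'}\Big\rceil .$$
For $L=1$, the upper bound improves to $\max\{n,\lceil nT/T'\rceil\}$. Hence, if $L=1$ and $w+d^2=o(n)$,
$$P^*(T')=(1\pm o(1))\;n\cdot\max\{1,\ T/T'\}.$$

This is a precise form of the dichotomy between memorization and reasoning. No number of loops lowers the cost $n$ of storing the facts. Above that floor, parameters and loops can be exchanged at a fixed product.

### 3.4 Chain of thought and extra memory give no shortcut

Saunshi et al. (2025, Theorem 5.4) simulate $m$ CoT steps with $m$ loops. We bound simulation in the other direction. Let a non-looped transformer as above run for $m$ forward passes. Between passes it appends either a greedily decoded token or a continuous thought vector.

**Corollary 3.4.** If this model represents $f_\theta$ for a set of $\theta$ of positive measure, then
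$$mP'\ \ge\ T\big(n-6(N+m)d'-d^2-d-1\big).$$
In particular, $m=\Omega(T)$ whenever $P'=O(n)$ and $(N+T)d'+d^2=o(n)$.

With enough dummy tokens, a student can load all the facts into its activations, and the bound on reads becomes trivial. It must still do the work.

**Corollary 3.5.** Suppose a circuit of tame gates of fan-in two, with inputs $x$ and any number of parameters, represents $f_\theta$ for a set of $\theta$ of positive measure. Then it has at least
$$\tfrac12\big(T(n-d^2-d-2)-d\big)$$
gates.

For the activations listed after Definition 3.1, direct evaluation takes $O(Tn)$ gates. It is therefore optimal up to a constant factor when $n\ge2(d^2+d+2)$.

### 3.5 Finitely many questions suffice

**Corollary 3.6.** Suppose a machine violates either lower bound of Theorem 3.1. Then for almost every $\theta$ and almost every $(x_1,\dots,x_{P+1})$, no $\omega$ satisfies $M(x_j;\omega)=f_\theta(x_j)$ for all $j$. If $M$ is continuous in $\omega$, then for every $W<\infty$,
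$$\inf_{\|\omega\|\le W}\ \max_j\|M(x_j;\omega)-f_\theta(x_j)\|>0 .$$

## 4 Related work

The idea that non-looped models must duplicate facts comes from empirical work (Wang et al., 2024; Biran et al., 2024; Johnston et al., 2025). Fu et al. (2026) study it as the depth-local storage problem. Ravfogel et al. (2026) give capacity tradeoffs for multi-hop recall, and their key-value construction keeps a full table in every layer. Zhu et al. (2025) observe that looping does not increase storage capacity. Schwethelm et al. (2026) fit validation loss with an effective parameter count in which $T$ loops multiply the looped parameters by $T^{0.46}$. In our setting the analogous exponent is $0$ for storage and $1$ for multi-hop computation.

Existing theory shows that looped models can simulate untied ones (Saunshi et al., 2025; Xie et al., 2026), and compares loops with CoT through complexity classes (Xu and Sato, 2025). Other work studies estimation and approximation under parameter budgets (Tian and Shen, 2026; arXiv:2612.29078). Chen et al. (2024) prove unconditional depth lower bounds for composing functions given in the prompt. Our functions are stored in the weights, and the student's depth is unrestricted.

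Separations that hold for almost all weights follow the example of Cohen et al. (2016). Telgarsky (2016) used iterated maps to separate depths by counting oscillations. For a scalar map with $H$ pieces and a student of unrestricted depth, that method gives size $\Omega(T\log H)$, while counting dimensions gives $\Omega(H)$. Neither gives the product. Identifiability theorems (Fefferman, 1994) recover a generic tanh network from its function, but only among networks built from the same units.

Our proof draws on several older ideas. Cutting a computation into segments with few reads is due to Hong and Kung (1981), who analyze a fixed computation graph. Eliminating one round at a time is standard for pointer chasing (Nisan and Wigderson, 1993). Differentiating a real-valued protocol goes back to Abelson (1980); see Blanc et al. (2026) for recent two-party bounds. Ostrowski (1920) used differential transcendence to rule out analytic superpositions, and Lemma A.2 below is classical differential algebra (see Kolchin, 1973). The new ingredients are the invariant in Definition A.1 and the elimination step in Lemma A.5. They handle arbitrarily many segments whose views of $\theta$ are overlapping and nonlinear.

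## 5 Conclusions, limitations and future work

For almost every looped transformer of the kind studied here, each loop forces nearly a full pass over the stored facts. When the student's memory is small, looping thus saves a factor of nearly $T$ in fact-dependent parameters, and neither depth nor encoding recovers that saving.

The main limitation is exactness. Corollary 3.6 gives a positive error but no estimate of its size. At a fixed accuracy a student may do better, for instance by dropping loops that have converged or skipping nearly inactive neurons. We do not prove the corresponding statement for finite knowledge graphs at finite precision. Even with uncoded facts, that is a question about oblivious branching programs, where the pointer-chasing bound of Beame and Machmouchi (2011) gives only a polylogarithmic overhead.

Our targets also exclude ReLU, exact GELU and normalization layers. Finally, the results concern what can be represented, and do not explain what training finds. A quantitative error bound and an extension to normalized targets are natural next steps.

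## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *JACM*, 1980.
- P. Beame and W. Machmouchi. Making branching programs oblivious requires superlogarithmic overhead. *CCC*, 2011.
- E. Biran, D. Gottesman, S. Yang, M. Geva and A. Globerson. Hopping too late. arXiv:2406.12775, 2024.
- M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.
- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.
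- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
- H. Fu et al. DiscoLoop: looping discrete embeddings and continuous hidden states for multi-hop reasoning. arXiv:2607.00341, 2026.
- M. Geva, R. Schuster, J. Berant and O. Levy. Transformer feed-forward layers are key-value memories. *EMNLP*, 2021.
- J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.
- D. Johnston, S. Sanz and N. Belrose. Examining two hop reasoning through information content scaling. arXiv:2502.03490, 2025.
- E. R. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.*, 1920.
- S. Ravfogel, G. Yehudai, J. Bruna and A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.
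- N. Saunshi, N. Dikkala, Z. Li, S. Kumar and S. J. Reddi. Reasoning with latent thoughts: on the power of looped transformers. *ICLR*, 2025.
- K. Schwethelm, D. Rückert and G. Kaissis. How much is one recurrence worth? arXiv:2604.21106, 2026.
- E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- X. Tian and X. Shen. Statistical gains from looped estimation under parameter budgets. arXiv:2609.25778, 2026.
- B. Wang, X. Yue, Y. Su and H. Sun. Grokked transformers are implicit reasoners. *NeurIPS*, 2024.
- Q. Xie et al. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.
- K. Xu and I. Sato. A formal comparison between chain of thought and latent thought. arXiv:2509.25239, 2025.
- R.-J. Zhu et al. Scaling latent reasoning via looped language models. arXiv:2510.25741, 2025.
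- *How much can loops replace parameters? Sharp parameter-computation frontiers for looped neural networks.* arXiv:2612.29078, 2026.

## A Theoretical results

### A.1 Reduction to analytic machines

We use the following facts about sets and maps definable in $\mathbb R_{\mathrm{an},\exp}$ (van den Dries and Miller, 1994; van den Dries, 1998, Chapters 3, 4 and 6).

- Tame sets are closed under first-order definitions. A tame family of nonempty sets has a tame choice function.
- The domain of a tame map splits into finitely many tame, embedded analytic submanifolds, called cells, on each of which the map is analytic.
- A tame subset of $\mathbb R^q$ either has interior, or has dimension less than $q$ and measure zero. Projections do not increase dimension. If the fibers of a tame set over $\mathbb R^P$ have dimension at most $r$, the set has dimension at most $P+r$.

**Lemma A.1.** Suppose $M$ represents $f_\theta$ for a set of $\theta$ of positive measure. Then there are a point $(x_0,\theta_0)$ and an analytic map $\omega(\theta)$ such that, near this point:

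- $M(x;\omega(\theta))=f_\theta(x)$;
- every address is constant;
- each $\Phi_r$ can be replaced, without changing any computed value, by a map that is analytic on an open neighborhood of its argument.

*Proof.* The set of represented $\theta$ is tame, so it has interior. Choose $\omega(\theta)$, and the center and radius of a ball of agreement, as tame functions of $\theta$. They are analytic on some open set. Hence $M(x;\omega(\theta))=f_\theta(x)$ on an open box of pairs $(x,\theta)$. Every value computed on this box is a tame function of $(x,\theta)$.

We shrink the box once for each step. Suppose the values computed before step $r$ are analytic. Partition the box according to the address read in step $r$ and the cell of $\Phi_r$ that contains $(z,y)$. One of these finitely many parts has interior, so we may assume that it is the whole box. Now $(z,y)$ is analytic.

The restriction of $\Phi_r$ to this cell extends analytically to an open neighborhood of any attained point. Shrink the box so that $(z,y)$ stays in that neighborhood, and use the extension. The values computed in step $r$ are then analytic. After step $R$, take any point of the remaining box. ∎

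### A.2 Detailed notation

Let $\Omega$ be the field of fractions of the ring of real-analytic germs at $(x_0,\theta_0)$. Let $\mathcal M\subset\Omega$ be the subfield generated by the germs that depend only on $\theta$. Put
$$K_0=\mathcal M(x_1,\dots,x_d).$$
The coordinates of $x$ are algebraically independent over $\mathcal M$. Below, *independent* always means algebraically independent. A vector belongs to a field if all its entries do.

Write $\partial_j=\partial/\partial\theta_j$. A *vector field* $D$ is an $\Omega$-linear combination of the partial derivatives in $x$ and $\theta$. It is a derivation of $\Omega$ and obeys the chain rule. Given $D$, we use three terms.

- A subfield $F$ is *$D$-stable* if $DF\subseteq F$.
- The *$D$-constants* form the field $C=\{g\in\Omega:Dg=0\}$.
- An element of a $D$-stable field $F$ is *logarithmic in $F$* if it equals $Dg/g$ for some nonzero $g\in F$. These elements form an additive group. In particular, $0$ is logarithmic.

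Put $e_{t,i}=\exp(p_{t,i})=s_{t,i}/(1-s_{t,i})$. Then $e_t$ and $s_t$ generate the same field, and
$$De_{t,i}=(Dp_{t,i})\,e_{t,i},\qquad Ds_{t,i}=(Dp_{t,i})\,s_{t,i}(1-s_{t,i}),\qquad Dp_t=U_tDh_{t-1}.$$
For $\nu\in\mathbb Z^H$ we write $e_t^\nu=\prod_i e_{t,i}^{\nu_i}$.

We record three properties of the target.

1. The entries of $h_t$ are real polynomials in $x,\theta,s_1,\dots,s_t$.
2. By (1), $U_t$ has rank $d$. Also $\nu^\top U_t\ne0$ for every nonzero $\nu\in\mathbb Z^H$, since $\nu^\top$ can be completed to a $d\times H$ integer matrix of rank $d$.
3. The germ $\beta_{t,i}(h_{t-1})$ is nonzero. Indeed, this function is analytic on all of $\mathbb R^d\times\mathbb R^n$. It is not identically zero, because at $\theta=0$ the map $x\mapsto h_{t-1}$ is an affine bijection.

### A.3 Helper lemmas

**Lemma A.2.** Let $D$ be a vector field.

**(a)** Let $F$ be $D$-stable, and let $e_1,\dots,e_H\in\Omega$ be nonzero with $De_i=\lambda_ie_i$ and $\lambda_i\in F$. Put
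$$\Lambda=\{\nu\in\mathbb Z^H:\nu^\top\lambda\text{ is logarithmic in }F\}.$$
If $\Lambda=\{0\}$, the $e_i$ are independent over $F$. Whenever the $e_i$ are independent over $F$, every $D$-constant of $F(e)$ lies in $F(e^\nu:\nu\in\Lambda)$.

**(b)** Let $F$ be $D$-stable, and let $s$ be transcendental over $F$ with $Ds=\lambda s(1-s)$ and $\lambda\in F$. Suppose $\gamma\in F[s]$ is logarithmic in a $D$-stable finite extension of $F(s)$. Then $\deg\gamma\le1$. If $\lambda=0$, then $\gamma\in F$.

**(c)** Let $G$ be $D$-stable, and let $F$ be a field with $C\cap G\subseteq F\subseteq G$. Elements of $G$ that are independent over $F$ remain independent over $F(C)$.

*Proof.* (a) Suppose the $e_i$ are dependent. Take a relation $\sum_\nu f_\nu e^\nu=0$, with $\nu\in\mathbb Z^H$, that has the fewest terms. Divide by one term so that $f_0=1$. Applying $D$ gives
$$\sum_\nu\big(Df_\nu+(\nu^\top\lambda)f_\nu\big)e^\nu=0.$$
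This relation has fewer terms, so all its coefficients vanish. Hence every exponent in the original relation lies in $\Lambda$. At least one of them is nonzero, so $\Lambda\ne\{0\}$.

Now suppose the $e_i$ are independent. Let $X/Y$ be a nonzero $D$-constant, with $X,Y\in F[e]$ coprime. From $Y\,DX=X\,DY$ we see that $X$ divides $DX$. Since $D$ does not increase degree in $e$, we have $DX=\kappa X$ for some $\kappa\in F$, and then $DY=\kappa Y$. Every term $fe^\nu$ of $X$ or $Y$ therefore satisfies $Df/f+\nu^\top\lambda=\kappa$. Thus all these exponents are congruent modulo $\Lambda$. Dividing $X$ and $Y$ by one of the monomials proves the claim.

(b) Let $Dg=\gamma g$ with $g\ne0$, and let $g^r+\sum_{i<r}f_ig^i=0$ be the minimal equation of $g$ over $F(s)$. Then $f_0\neq0$. Apply $D$ and subtract $r\gamma$ times the equation. The result has degree less than $r$ in $g$, so its coefficients vanish. In particular, $Df_0=r\gamma f_0$.

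Writing $f_0=X/Y$ with $X,Y\in F[s]$ gives
$$r\gamma XY=Y\,DX-X\,DY .$$
The derivation $D$ raises degree in $s$ by at most one, and does not raise it if $\lambda=0$. Comparing degrees proves (b).

(c) Let $(\kappa_a)$ be a basis of $C$ over $C\cap G$. We first show that it is linearly independent over $G$. Otherwise, take a shortest relation $\sum_a g_a\kappa_a=0$ with $g_a\in G$ and one coefficient equal to $1$. Applying $D$ gives a shorter relation over $G$. So every $g_a$ lies in $C\cap G$, a contradiction.

Suppose a tuple $y$ in $G$ is dependent over $F(C)$. Clear denominators and expand in the basis. This gives $\sum_a\kappa_aX_a(y)=0$, where the polynomials $X_a$ have coefficients in $F$ and are not all zero. Each $X_a(y)$ lies in $G$, so each vanishes. Hence $y$ is dependent over $F$. ∎

The next lemma shows that a change in the hidden state persists through later layers, in a form that Lemma A.2(a) can use.

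**Lemma A.3.** Let $D$ be a vector field, and let $F\supseteq K_0$ be a $D$-stable field containing $h_{t-1}$. Suppose that $s_t$ is independent over $F$ and that $Dh_{t-1}\ne0$. Then $F(s_t)$ is $D$-stable and contains $h_t$. Moreover, for every nonzero $u\in\mathbb R^d$, the element $u^\top Dh_t$ is not logarithmic in $F(s_t)$. In particular, $Dh_t\ne0$.

*Proof.* The vector $\lambda=U_tDh_{t-1}$ lies in $F^H$, so $F(s_t)$ is $D$-stable. It contains $h_t$ by Definition 3.1.

Since $U_t$ has rank $d$, some $\lambda_i$ is nonzero. The field $F'=F(s_{t,i'}:i'\ne i)$ is $D$-stable, and $s_{t,i}$ is transcendental over it. Consider
$$u^\top Dh_t=u^\top A_tDh_{t-1}+u^\top(DV_t)a_t+u^\top V_t\,Da_t$$
as a polynomial in $s_{t,i}$ over $F'$. Its coefficient of $s_{t,i}^2$ is
$$-(u^\top V_t)_i\;\beta_{t,i}(h_{t-1})\;\lambda_i .$$
The first factor is a nonzero linear function of $\theta$, and the other two are also nonzero. So the polynomial has degree two, and Lemma A.2(b) shows that it is not logarithmic. ∎

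**Lemma A.4.** The $kH$ entries of $s_1,\dots,s_k$ are independent over $K_0$.

*Proof.* Choose $\xi\in\mathbb R^d$ outside the countably many hyperplanes $\nu^\top U_1\xi=0$, for $\nu\in\mathbb Z^H\setminus\{0\}$. Let $D$ be differentiation in $x$ along $\xi$. Then $K_0$ is $D$-stable and $Dh_0=\xi\ne0$.

No nonzero real number $\gamma$ is logarithmic in $K_0$. Otherwise $\gamma XY=Y\,DX-X\,DY$ for nonzero $X,Y\in\mathcal M[x]$, and the right side has smaller total degree in $x$. By Lemma A.2(a), $s_1$ is independent over $K_0$.

Put $F_t=K_0(s_1,\dots,s_t)$. Suppose, for some $t<k$, that $F_{t-1}$ is $D$-stable, that $s_t$ is independent over it, and that $Dh_{t-1}\ne0$. Lemma A.3 shows that $F_t$ is $D$-stable and $Dh_t\ne0$. Taking $u=U_{t+1}^\top\nu$, it also shows that $\nu^\top Dp_{t+1}$ is not logarithmic in $F_t$ for any integer vector $\nu\ne0$. By Lemma A.2(a), $s_{t+1}$ is independent over $F_t$. The lemma follows by induction. ∎

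### A.4 A segment advances by at most one loop

**Definition A.1.** A subfield $K\subseteq\Omega$ is *at layer $\tau\in[k]$*, with set $S\subseteq[H]$, if the following hold.

- **(K1)** $K$ contains $K_0$ and $s_1,\dots,s_{\tau-1}$, and is stable under $\partial_1,\dots,\partial_n$.
- **(K2)** $|S|\ge H-d+1$, and the entries of $s_{\tau,S},s_{\tau+1},\dots,s_k$ are independent over $K$.
- **(K3)** Every entry of $s_\tau$ is algebraic over $K(s_{\tau,S})$.

Here $s_{\tau,S}=(s_{\tau,i})_{i\in S}$. Such a field contains $h_{\tau-1}$. By Lemma A.4, $K_0$ is at layer $1$ with $S=[H]$.

**Lemma A.5.** Let $K$ be at layer $\tau\le k-L+1$, with set $S$. Let $D=\sum_jv_j\partial_j$ with $0\ne v\in K^n$. Suppose that
$$Dh_{\tau-1}=0\quad\text{and}\quad\text{the columns of $DV_\tau$ outside $S$ are zero.}\tag{2}$$

**(i)** We have $Dh_k\ne0$.

**(ii)** Suppose also that $\tau+L\le k$. Let $g$ be a tuple of analytic germs in $K$ with $Dg=0$, and let $\Phi$ be analytic near $g(x_0,\theta_0)$. Then some field $K'\supseteq K$ contains $\Phi(g)$ and is at a layer $\tau'\le\tau+L$.

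*Proof.* By (K1), $K$ is $D$-stable. Put $G_\ell=K(s_\tau,\dots,s_\ell)$ for $\tau\le\ell\le k$. By (K2) and (K3),
$$s_\ell\text{ is independent over }G_{\ell-1}\text{ for every }\ell>\tau.\tag{3}$$

*Step 1: the first layer that changes.* The matrices $V_\tau,\dots,V_{\tau+L-1}$ contain all coordinates of $\theta$. So there is a first $t\ge\tau$ with $DV_t\ne0$, and $t\le\tau+L-1$.

Whenever $Dh_{\ell-1}=0$, we have $Ds_\ell=Da_\ell=0$ and $Dh_\ell=(DV_\ell)a_\ell$. Starting from (2), it follows that $s_\tau,\dots,s_t$ are $D$-constants and that
$$Dh_t=(DV_t)\,a_t .$$
In particular, $G_t$ is $D$-stable. We claim that, for $u\in\mathbb R^d$,
$$u^\top DV_t\ne0\quad\Longrightarrow\quad u^\top Dh_t\text{ is not logarithmic in }G_t.\tag{4}$$

Choose $i$ with $(u^\top DV_t)_i\ne0$. If $t=\tau$, then $i\in S$ by (2), and we put $F=K(s_{\tau,S\setminus\{i\}})$. If $t>\tau$, put $F=G_{t-1}(s_{t,[H]\setminus\{i\}})$.

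In both cases $F$ is $D$-stable, $s_{t,i}$ is transcendental over $F$, and $G_t$ is a finite extension of $F(s_{t,i})$. The element $u^\top(DV_t)a_t$ lies in $F[s_{t,i}]$, using (2) again when $t=\tau$. It has degree exactly one, with leading coefficient $(u^\top DV_t)_i\,\beta_{t,i}(h_{t-1})$. Lemma A.2(b) with $\lambda=0$ proves (4).

*Step 2: the later layers.* Applying (4) to a nonzero row of $DV_t$ gives $Dh_t\ne0$. By (3), we can apply Lemma A.3 successively for $\ell=t+1,\dots,k$. Each $G_\ell$ is $D$-stable, each $Dh_\ell$ is nonzero, and
$$u^\top Dh_\ell\text{ is not logarithmic in }G_\ell\qquad(\ell>t,\ 0\ne u\in\mathbb R^d).\tag{5}$$
This proves (i).

*Step 3: locating the $D$-constants.* Under the hypothesis of (ii), we have $t<k$. Put
$$\Lambda=\{\nu\in\mathbb Z^H:\nu^\top U_{t+1}Dh_t\text{ is logarithmic in }G_t\}.$$
By (4), every $\nu\in\Lambda$ satisfies $\nu^\top U_{t+1}DV_t=0$. If $\Lambda$ contained $d$ linearly independent vectors, (1) would force $DV_t=0$. Hence $\Lambda$ has rank at most $d-1$, and the field
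$$E=G_t(e_{t+1}^\nu:\nu\in\Lambda)$$
has transcendence degree at most $d-1$ over $G_t$.

By (3) and Lemma A.2(a), every $D$-constant of $G_{t+1}$ lies in $E$. For $\ell\ge t+2$, the corresponding lattice for $e_\ell$ over $G_{\ell-1}$ is zero, by (5) with $u=U_\ell^\top\nu$. So every $D$-constant of $G_\ell$ lies in $G_{\ell-1}$. Descending from $\ell=k$ gives
$$C\cap G_k\subseteq E .$$

Choose $S'$ so that $s_{t+1,S'}$ is a transcendence basis of $G_{t+1}$ over $E$. By (3), we have $|S'|\ge H-d+1$, and the entries of
$$s_{t+1,S'},\ s_{t+2},\ \dots,\ s_k$$
are independent over $E$. By Lemma A.2(c) with $G=G_k$, they remain independent over $E(C)$.

*Step 4: the new field.* Let $J$ consist of all partial derivatives of the components of $\Phi$, of every order including zero, evaluated at $g$. Since $Dg=0$, the chain rule gives $J\subseteq C$. Put
$$K'=E(J),\qquad \tau'=t+1\le\tau+L.$$
Then $E\subseteq K'\subseteq E(C)$, so Step 3 gives (K2) and (K3) with the set $S'$. The field $K'$ contains $K$, $s_1,\dots,s_t$ and $\Phi(g)$.

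It remains to check stability under each $\partial_j$. The identity
$$\partial_js_{\ell,i}=s_{\ell,i}(1-s_{\ell,i})(U_\ell\,\partial_jh_{\ell-1})_i$$
shows, by induction on $\ell$, that $G_t$ is stable. The identity
$$\partial_je_{t+1}^\nu=(\nu^\top U_{t+1}\partial_jh_t)\,e_{t+1}^\nu$$
then shows that $E$ is stable. Finally, $\partial_jg\in K$, so the chain rule expresses $\partial_j$ of any element of $J$ as a $K$-linear combination of elements of $J$. This proves (K1). ∎

### A.5 Proof of Theorem 3.1

**Lower bounds.** Apply Lemma A.1. All values computed by the machine are now analytic germs, and its initial state and store lie in $K_0$.

First suppose $\min(P,R)<n$. The output is an analytic function of $x$ and of fewer than $n$ entries of $\omega(\theta)$. The gradients of these entries lie in $K_0^n$. Hence some nonzero $D=\sum_jv_j\partial_j$ with $v\in K_0^n$ annihilates all of them, and so annihilates the output. Condition (2) holds trivially for $K_0$ at layer $1$. Lemma A.5(i) gives $Dh_k\ne0$, a contradiction. Thus $P\ge n$ and $R\ge n$.

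Put $B=n-w-d^2-1$. If $B<0$, there is nothing more to prove. Otherwise, suppose that
$$R\le n-1+(T-1)B.$$
Cut the steps into $T$ consecutive segments, possibly empty. The first has at most $n-1$ reads, and each of the others has at most $B$. We maintain the following invariant.

> Before segment $q$, the state and the entire store lie in a field $K$ at some layer $\tau\le(q-1)L+1$.

For $q=1$, take $K=K_0$.

Suppose the invariant holds for $q$. Let $g$ consist of the state at the start of the segment, together with the previously stored numbers that the segment reads. The final state of the segment and everything it appends to the store have the form $\Phi(g)$, with $\Phi$ analytic. This remains true if the segment rereads values that it wrote itself.

We seek $D=\sum_jv_j\partial_j$ with $Dg=0$ that satisfies (2). By (K1), these conditions are homogeneous linear equations in $v$ with coefficients in $K$.

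- For $q=1$, the state and $h_0$ do not depend on $\theta$, and $S=[H]$. There are at most $n-1$ nontrivial equations.
- For $q>1$, there are at most $(w+B)+d+d(d-1)=n-1$ equations.

So there is a nonzero solution $v\in K^n$.

If $q<T$, then $\tau+L\le qL+1\le k$. Lemma A.5(ii) gives the invariant for $q+1$.

If $q=T$, then $\tau\le k-L+1$, and Lemma A.5(i) gives $Dh_k\ne0$. But $h_k$ is part of the final state, which is an analytic function of $g$. Hence $Dh_k=0$. This contradiction proves $R\ge n+(T-1)B$.

**Upper bound.** Store $\omega=\theta$. For layer $t$, keep $h_{t-1}$ in the state, together with an accumulator initialized to $A_th_{t-1}+c_t$. On reading $(V_t)_{ji}$, add $(V_t)_{ji}a_{t,i}$ to coordinate $j$ of the accumulator. This is a tame update, because $a_{t,i}$ is a fixed tame function of $h_{t-1}$.

This uses $2d$ coordinates. During the first loop, retain $w-2d$ weights in the remaining coordinates. Each later loop reads only the other $n-w+2d$ weights. Updates that need no read are merged into an adjacent step. ∎

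### A.6 Proofs of the corollaries

*Proof of Corollary 3.2.* We simulate the student by a machine. The state holds $x$ and five $N\times d'$ arrays: the input of the current sublayer, its accumulating output, and three scratch arrays.

Process attention one head at a time. Read each entry of $W_Q,W_K,W_V$ once, accumulating the queries, keys and values of all tokens simultaneously. Overwrite the queries with the attention-weighted values. Then read $W_O$, adding its contribution to the output array.

Process a feed-forward sublayer one neuron at a time. Read its incoming weights to form its pre-activations at all tokens, then read its outgoing weights. The embedding and readout are handled in the same way.

Each trainable weight is read at most once per loop. Thus $P=P'$, $R\le P'T'$ and $w=5Nd'+d$. Apply Theorem 3.1. ∎

*Proof of Corollary 3.3.* The lower bound is Theorem 3.1 with $R=PT'$. For the general upper bound, store $\lceil T/T'\rceil$ copies of $\theta$ and ignore surplus reads.

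Now let $L=1$ and $P=\max\{n,\lceil nT/T'\rceil\}$. Store the Reed–Solomon encoding
$$\omega_r=\sum_{j=1}^n\theta_j\,r^{j-1},\qquad r=1,\dots,P.$$
Assign reads $(t-1)n+1,\dots,tn$ to hop $t$. These reads exist because $PT'\ge nT$, and their addresses are distinct because $P\ge n$.

By the invertibility of Vandermonde matrices, $V_t=\sum_r\omega_rY_{t,r}$, where $r$ ranges over those addresses and the matrices $Y_{t,r}$ do not depend on $\theta$. On reading $\omega_r$, add $\omega_rY_{t,r}a_t$ to the accumulator. This needs memory $2d$. ∎

*Proof of Corollary 3.4.* Use the simulation of Corollary 3.2 on at most $N+m$ tokens, with a sixth array that holds their input embeddings. Recompute the whole sequence in each forward pass. Greedy decoding scans the vocabulary, keeping the best score and its token's embedding in the scratch arrays. Thus $R\le mP'$ and $w=6(N+m)d'+d$, and Theorem 3.1 gives the inequality.

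For the last statement, either $m\ge T$, or the factor in parentheses is $(1-o(1))n$. ∎

*Proof of Corollary 3.5.* Evaluate a circuit with $\Gamma$ gates in topological order, appending each gate's value to the store. The state holds $x$ and one operand. Each gate takes at most two reads, and loading the outputs takes $d$ more. Apply Theorem 3.1 with $w=d+1$ and $R\le2\Gamma+d$. ∎

*Proof of Corollary 3.6.* We count dimensions as in Sontag (2002). By Theorem 3.1, almost every $\theta$ is not represented. Fix such a $\theta$.

For each $\omega$, the tame set $\{x:M(x;\omega)=f_\theta(x)\}$ has no interior, so it has dimension at most $d-1$. The tuples $(x_1,\dots,x_{P+1})$ that are fitted by some $\omega$ therefore form a tame set of dimension at most
$$P+(P+1)(d-1)<(P+1)d.$$
This set has measure zero. For any other tuple, the maximum error is positive for every $\omega$. If it is continuous in $\omega$, it has a positive minimum on each compact ball. ∎
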